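# The exact step size at which mini-batch negative momentum proximal SVRG overfits

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how large the step size of the mini-batch negative momentum proximal stochastic variance reduced gradient method can be before the method overfits. The losses are convex, Lipschitz and $L$-smooth, the regularizer is convex, and a population minimizer lies in a fixed ball. The step size $\eta$, epoch length $m$, batch size $b$ and nondecreasing momentum schedule are fixed as the sample size $n$ grows. A finite eigenvalue problem gives a critical step size $\eta_b^*$. For $\eta<\eta_b^*$, early stopping achieves expected excess risk $O(n^{-1/2})$. For $\eta>\eta_b^*$, we construct problems in dimension $O(n)$ on which, with probability tending to one, the iterates converge to an exact empirical minimizer while every average of them has excess risk $\Omega(1/\log^4 n)$. Without momentum, $L\eta_b^*=2\min\{1,b/m\}$. With a constant momentum parameter $\theta\in(0,1)$, we have $L\eta_b^*\sim\pi^2/(2(1-\theta)^2m^2)$ as $m\to\infty$, uniformly in $b$. We also determine the critical step size for unregularized problems.

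**Keywords:** variance reduction; negative momentum; mini-batch; overfitting; algorithmic stability; lower bound

**Mathematics Subject Classification:** 65K05, 68Q32, 90C25

## 1. Introduction

Regularized learning from independent samples $z_1,\dots,z_n$ leads to the problem

$$\min_{x\in\mathbb R^d}P(x)=f(x)+h(x)=\frac1n\sum_{i=1}^nf_i(x)+h(x),\qquad f_i=\ell(\cdot\,;z_i),\tag{1.1}$$

where $\ell$ is a smooth loss and $h$ is a convex regularizer. A solution is judged by its population risk $\mathcal R=F+h$, where $F(x)=\mathbb E_z\ell(x;z)$. In high dimension, a minimizer of $P$ can have poor population risk [1, 2], so the choice of algorithm matters.

Johnson and Zhang [3] introduced the stochastic variance reduced gradient (SVRG) method, which corrects sampled gradients with a full gradient taken at a snapshot. Its proximal version was analyzed in [4, 5]. Allen-Zhu [6] and He et al. [7] added negative momentum, which draws the query point toward the snapshot. Cui et al. [8] combined these devices with mini-batches in the MNMPSVRG method. After its free parameter is optimized, their stationarity theorem allows step sizes up to

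$$\eta_0=\frac{1}{L\left(1+m(m+1)(1+\theta/\sqrt b)^2\right)}.\tag{1.2}$$

Here we let $L$ be a common Lipschitz constant of the component gradients, whereas [8] uses the sum of the individual constants. Cui et al. also argue that mini-batches reduce overfitting, and they test a dynamic momentum rule. Neither is supported by a theorem there.

Overfitting is commonly controlled through algorithmic stability [9]. Hardt et al. [10] showed that stochastic gradient descent is stable on smooth convex losses for $\eta\le2/L$, and Lei et al. [11] gave stability upper bounds for SVRG. Attia and Koren [12] proved that Nesterov's method can be exponentially unstable, although instability alone does not imply large risk. For nonsmooth losses, Amir et al. [13] showed that gradient descent does overfit, and the dimension required was reduced in [14, 15]. We know of no earlier overfitting threshold for SVRG-type methods on smooth convex losses.

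Under Assumptions 2.1 and 2.2, and with the parameters of the method fixed as $n\to\infty$, our contributions are the following.

(1). We find the exact critical step size for every batch size and nondecreasing schedule, both with and without a regularizer. Below it, the expected excess risk is $O(n^{-1/2})$ after early stopping. Above it, the worst-case excess risk is $\Omega(1/\log^4n)$ under every stopping and averaging rule.

(2). We quantify the effect of mini-batches (Table 1). Without momentum, they raise the critical step size by a factor of up to $m$. With constant negative momentum and a general convex regularizer, this factor tends to one as $m\to\infty$.

(3). We show that (1.2) is safe, and that for general convex regularizers its order $m^{-2}$ cannot be improved without overfitting. The dynamic rule of [8] removes this restriction.

**Table 1.** The value of $L\eta_b^*$.

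| Schedule | $h=0$ | General convex $h$ |
|---|---|---|
| $\theta=1$ (SVRG) | $2\min\{1,b/m\}$ | $2\min\{1,b/m\}$ |
| Constant $\theta\in(0,1)$ | $\dfrac{2}{1+(m-1)(1-\theta)}$ for $b=\infty$ | $\sim\dfrac{\pi^2}{2(1-\theta)^2m^2}$ as $m\to\infty$, for all $b$ |
| Dynamic rule, as $m\to\infty$ and $m/b\to0$ | $2/13$ | $2/49$ |

Our construction borrows three ideas. A drift that exposes a perturbation to changing curvature appears in [12]. Nearly orthogonal bad directions come from [2], and encoding the sample in the iterate is used in [14, 15]. The additional step here is to turn any violation of a quadratic stability inequality into overfitting, which makes the two bounds meet.

Section 2 states the assumptions, and Section 3 computes the critical step size. Sections 4 and 5 treat the step sizes below and above it. Section 6 concludes.

## 2. Notations and preliminaries

All norms are Euclidean or spectral. For a finite sequence of vectors, $\|u\|^2=\sum_t\|u_t\|^2$. We identify $\mathbb C$ with $\mathbb R^2$. The letters $c,C$ denote positive constants that depend only on $L,G,R,\eta,m,b$ and the schedule.

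**Assumption 2.1.** *Each $\ell(\cdot\,;z)$ is convex and $G$-Lipschitz, and has an $L$-Lipschitz gradient.*

**Assumption 2.2.** *The function $h:\mathbb R^d\to\mathbb R$ is convex, and $\mathcal R$ has a minimizer $x^*$ with $\|x^*\|\le R$.*

The *composite model* allows every such $h$. The *smooth model* requires $h=0$. The excess risk of $x$ is $\mathcal R(x)-\mathcal R(x^*)$.

We use the following form of the interpolation theorem of Taylor et al. [16].

**Lemma 2.1.** *Let $\lambda\ge0$. Suppose that a family of triples $(x_\alpha,g_\alpha,F_\alpha)$ satisfies $\|g_\alpha\|\le G'$ and*

$$\Delta(\alpha,\beta):=F_\alpha-F_\beta-\langle g_\beta,x_\alpha-x_\beta\rangle-\frac\lambda2\|g_\alpha-g_\beta\|^2\ge0\quad\text{for all }\alpha,\beta.$$

*Then there is a convex $G'$-Lipschitz function $\varphi$ with $g_\alpha\in\partial\varphi(x_\alpha)$ for all $\alpha$. If $\lambda>0$, it has a $1/\lambda$-Lipschitz gradient.*

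*Proof.* Put $x_\alpha'=x_\alpha-\lambda g_\alpha$ and

$$\bar\varphi(x)=\sup_\beta\left\{F_\beta-\tfrac\lambda2\|g_\beta\|^2+\langle g_\beta,x-x'_\beta\rangle\right\}.$$

At $x_\alpha'$, the term indexed by $\alpha$ exceeds the term indexed by $\beta$ by $\Delta(\alpha,\beta)$. Hence $\bar\varphi$ is finite and $G'$-Lipschitz, and $g_\alpha\in\partial\bar\varphi(x'_\alpha)$. Take $\varphi=\bar\varphi$ if $\lambda=0$, and its Moreau envelope with parameter $\lambda$ otherwise. □

## 3. The description of the algorithm and its critical step size

Let $m\ge2$ and $0=\theta_0\le\theta_1\le\dots\le\theta_{m-1}\le1$, with $\theta_{m-1}>0$.

**Algorithm 1** MNMPSVRG [8].

Start with the snapshot $\tilde x=0$ and repeat the following epoch.

1. Set $x_0=\tilde x$ and compute $\nabla f(x_0)$.
2. For $t=0,\dots,m-1$, draw an independent uniform $b$-subset $I_t$ of $\{1,\dots,n\}$ and set
$$\begin{aligned}y_t&=\theta_tx_t+(1-\theta_t)x_0,\\ \tilde v_t&=\frac1b\sum_{i\in I_t}\big(\nabla f_i(y_t)-\nabla f_i(x_0)\big)+\nabla f(x_0),\\ x_{t+1}&=\operatorname{prox}_{\eta h}(x_t-\eta\tilde v_t).\end{aligned}$$
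3. Set $\tilde x=x_m$.

In epoch $s=0,1,\dots$, we also write $x^k=x_t$ and $y^k=y_t$, where $k=sm+t$. Put $a_t=1-\theta_t$ and $r=\min\{t:\theta_t>0\}$. The first $r$ steps of an epoch query the snapshot and do not depend on the batches.

The value of $\theta_0$ has no effect, so a constant parameter $\theta\in(0,1]$ corresponds to $r=1$. The dynamic rule of [8] is $\theta_t=\max\{0,(t-2)/(t+1)\}$. For it, we take $m\ge4$ and have $r=3$.

Let $B$ be the $m\times m$ lower triangular matrix with $B_{tt}=1$ and $B_{tj}=a_t$ for $j<t$. For sequences $u,v$, define $U_t=\sum_{j<t}u_j$ and

$$J(u,v)=2\langle v,Bu\rangle-\|u\|^2=\sum_{t=0}^{m-1}\Big(2\langle v_t,u_t+a_tU_t\rangle-\|u_t\|^2\Big).$$

**Lemma 3.1.** *If $\delta_{t+1}=\delta_t-\eta u_t$ and $\hat\delta_t=\theta_t\delta_t+a_t\delta_0$, then for every $v$,*

$$\|\delta_m\|^2-\|\delta_0\|^2=\eta^2J(u,v)-2\eta\sum_t\Big(\langle v_t,\hat\delta_t\rangle+\langle u_t-v_t,\delta_{t+1}\rangle\Big).\tag{3.1}$$

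*Proof.* Sum the identities $\|\delta_{t+1}\|^2-\|\delta_t\|^2=-2\eta\langle u_t,\delta_{t+1}\rangle-\eta^2\|u_t\|^2$, and use $\hat\delta_t-\delta_{t+1}=\eta(u_t+a_tU_t)$. □

The next definition models the difference of two runs. In it, $g_t$ represents the mean gradient difference, $q_t$ its spread over the components, and $\omega_t$ the noise of batch $t$.

**Definition 3.1.** *Let $b\in\mathbb N\cup\{\infty\}$, let $\omega_\circ,\omega_r,\dots,\omega_{m-1}$ be orthonormal, and put $V_t=\operatorname{span}\{\omega_\circ,\omega_j:r\le j<t\}$. A **test** consists of $g_t\in V_t$, $u_t\in V_{t+1}$ and $q_t\in\mathbb R$ for $0\le t<m$, with $(g_t,q_t)=(g_0,q_0)$ for $t<r$. Set*

$$v_t=g_t+b^{-1/2}(q_t-q_0)\omega_t,\qquad N=\|g\|^2+\|q\|^2,$$

*where $v_t=g_t$ for $t<r$. In the smooth model, we also require $u=v$. Let $\Lambda_b$ be the least constant such that $J(u,v)\le\Lambda_bN$ for all tests. The **critical step size** of the model is*

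$$\eta_b^*=\frac{2}{L\Lambda_b}.$$

After $u$ is eliminated, $\Lambda_b$ is the largest eigenvalue of a quadratic form in $O(m^2)$ variables. For $b=\infty$, the problem separates along the basis vectors, and

$$\Lambda_\infty=\max_{\substack{g\in\mathbb R^m,\ \|g\|=1\\ g_0=\dots=g_{r-1}}}\begin{cases}\|B^\top g\|^2&\text{(composite)},\\ 2g^\top Bg-1&\text{(smooth)}.\end{cases}\tag{3.2}$$

This value is attained by a test with $q=0$ whose vectors are multiples of $\omega_\circ$.

**Lemma 3.2.** *In both models,*

$$\max\left\{\Lambda_\infty,\frac m{rb}\right\}\le\Lambda_b\le\Lambda_\infty+\frac m{rb}.$$

*Proof.* Let $\nu=v-g$. The triangle and Cauchy–Schwarz inequalities give

$$\|\nu\|^2=\frac1b\sum_{t\ge r}(q_t-q_0)^2\le\frac m{rb}\|q\|^2.\tag{3.3}$$

Equality holds for $q_0=r-m$ and $q_t=r$ for $t\ge r$. Note that $\nu_t\perp V_t$. The lower bounds follow by taking $q=0$, or $g=0$ and $u=v$.

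In the composite model, $J=2\langle g,Bu\rangle+2\langle\nu,u\rangle-\|u\|^2$. In the smooth model, $J=\langle v,Mv\rangle$ with $M=(a_{\max\{t,j\}})_{t,j}+\operatorname{diag}(\theta_t)$. This matrix is positive semidefinite because $a_t$ is nonnegative and nonincreasing, and $\langle\nu,M\nu\rangle=\|\nu\|^2$. Thus, in both models,

$$J\le\big(\sqrt{\Lambda_\infty}\,\|g\|+\|\nu\|\big)^2\le\Big(\Lambda_\infty+\frac m{rb}\Big)N.\qquad\square$$

**Proposition 3.1.** *The entries of Table 1 hold. For a constant $\theta\in(0,1)$ in the composite model, we have $\eta_0<\eta_b^*$, and*

$$\lim_{m\to\infty}\frac{\eta_b^*}{\eta_0}=\frac{\pi^2(1+\theta/\sqrt b)^2}{2(1-\theta)^2}.$$

*Proof.* For $\theta=1$, we have $B=I$ and $J\le\|v\|^2=\|g\|^2+\|\nu\|^2$, with equality at $u=v$. Hence (3.3) gives $\Lambda_b=\max\{1,m/b\}$.

For a constant $\theta$, the matrix $M=\theta I+(1-\theta)\mathbf 1\mathbf 1^\top$ has largest eigenvalue $1+(m-1)(1-\theta)$. Also $B=\theta I+(1-\theta)H$, where $H$ is the lower triangular matrix of ones. Its norm is $1/(2\sin\frac{\pi}{4m+2})$, so $\|B\|=2(1-\theta)m/\pi+O(1)$. Lemma 3.2 gives

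$$\Lambda_b=\frac{4(1-\theta)^2m^2}{\pi^2}+O(m)$$

in the composite model, uniformly in $b$. This proves the limit. Bounding $\|B\|$ by its Frobenius norm gives $\Lambda_b\le m(m+3)/2$, and hence $\eta_0<\eta_b^*$.

For the dynamic rule, $0\le B\le I+3H'$ entrywise, where $H'$ is lower triangular with $H'_{tj}=1/(t+1)$ for $j\le t$. Hardy's inequality [17] states that $\|H'\|\le2$, so $\|B\|\le7$. Conversely, take $g_t=(t+1)^{-1/2}$ for $t\ge3$ and $g_t=0$ otherwise. Then

$$g^\top Bg=\|g\|^2+\sum_{t=3}^{m-1}\frac{3\,(2\sqrt{t+1}+O(1))}{(t+1)^{3/2}}=7\|g\|^2+O(1),$$

and $\|g\|\to\infty$. The two maxima in (3.2) therefore tend to $49$ and $13$. Lemma 3.2 completes the proof. □

## 4. Convergence analysis below the critical step size

In this section, $b$ is finite, $\eta<\eta_b^*$ and $n\ge2$. The algorithm may use any batch size $b'$ with $b\le b'\le n$. Within an epoch, $\mathcal F_t$ denotes the $\sigma$-field generated by the batches $I_j$ with $r\le j<t$.

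**Lemma 4.1.** *Let $g_{i,t}$ be $\mathcal F_t$-measurable vectors with $g_{i,t}=g_{i,0}$ for $t<r$. Put*

$$\bar g_t=\frac1n\sum_ig_{i,t},\qquad v_t=\frac1{b'}\sum_{i\in I_t}(g_{i,t}-g_{i,0})+\bar g_0,\qquad\mathcal N=\mathbb E\sum_t\frac1n\sum_i\|g_{i,t}\|^2.$$

*Let $u_t$ be $\mathcal F_{t+1}$-measurable, with $u=v$ in the smooth model. Then $\mathbb EJ(u,v)\le\Lambda_b\mathcal N$.*

*Proof.* Give the $\mathcal F_m$-measurable random vectors the inner product $\mathbb E\langle\cdot,\cdot\rangle$. This space is the orthogonal sum of the constants $\mathcal H_\circ$ and the spaces $\mathcal H_j$ of $\mathcal F_{j+1}$-measurable vectors with zero mean given $\mathcal F_j$. For $t\ge r$, the vector $\nu_t=v_t-\bar g_t$ lies in $\mathcal H_t$.

Let $q_t=\beta(g_{i,t}-\bar g_t)_{i\le n}$, where $\beta^2=\frac{b(n-b')}{b'(n-1)}\le1$. Give such families the squared norm $\mathbb E\frac1n\sum_i\|\cdot\|^2$. The variance formula for sampling without replacement gives $\|\nu_t\|=b^{-1/2}\|q_t-q_0\|$.

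All these spaces have finite dimension. Embed the $q_t$ isometrically in $\mathbb R^{d'}$ for a large $d'$. Choose linear isometries $\iota_j:\mathcal H_j\to\mathbb R^{d'}$ such that $\iota_t\nu_t=b^{-1/2}(q_t-q_0)$ for $t\ge r$. Under the isometry $\sum_jX_j\mapsto\sum_j\iota_jX_j\otimes\omega_j$, each of the $d'$ coordinates of $(\bar g,u,q)$ is a test. Summing their inequalities gives

$$\mathbb EJ(u,v)\le\Lambda_b\big(\mathbb E\|\bar g\|^2+\|q\|^2\big)\le\Lambda_b\mathcal N.\qquad\square$$

**Lemma 4.2.** *Consider two runs with the same batches on samples that differ in one entry. Then $\mathbb E\|x^k-x'^k\|\le CS/n$ for $k\le Sm$.*

*Proof.* First compare two epochs on the same sample, started from different snapshots. Put $\delta_t=x_t-x'_t$ and $g_{i,t}=\nabla f_i(y_t)-\nabla f_i(y'_t)$. Monotonicity of $\partial h$ gives $\langle u_t-v_t,\delta_{t+1}\rangle\ge0$. Unbiasedness and cocoercivity give

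$$\mathbb E\sum_t\langle v_t,\hat\delta_t\rangle=\mathbb E\sum_t\langle\bar g_t,\hat\delta_t\rangle\ge\mathcal N/L.\tag{4.1}$$

By (3.1) and Lemma 4.1, $\mathbb E\|\delta_m\|^2\le\|\delta_0\|^2$, and hence $\mathbb E\|\delta_m\|\le\|\delta_0\|$. Smoothness also gives $\|\delta_t\|\le C\|\delta_0\|$.

Next compare two epochs from the same snapshot, on samples that differ in entry $i$. Then

$$\|\delta_{t+1}\|\le(1+\eta L)\|\delta_t\|+\eta\Big(\frac{2G}n+\frac{4G}{b'}\mathbf 1_{\{i\in I_t\}}\Big),$$

so $\mathbb E\|\delta_t\|\le C/n$. By the triangle inequality, the expected distance between the snapshots grows by at most $C/n$ per epoch. The same two comparisons bound the inner iterates. □

For full batches, $h=0$ and a constant $\theta$, the nonexpansiveness in this proof also follows from the composition rule for averaged operators [18].

**Theorem 4.1.** *In either model, let Assumptions 2.1 and 2.2 hold, let $b<\infty$, and let $\eta<\eta_b^*$. Run $S$ epochs with batch size at least $b$, and choose $\hat x$ uniformly from $x^1,\dots,x^{Sm}$. Then*

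$$\mathbb E\mathcal R(\hat x)-\mathcal R(x^*)\le C\Big(\frac1S+\frac Sn\Big).$$

*In particular, $S=\lceil\sqrt n\rceil$ gives $O(n^{-1/2})$ in every dimension.*

*Proof.* Fix the sample, and put $e=\nabla f(x^*)-\nabla F(x^*)$. The convex functions

$$\tilde f(x)=f(x)-f(x^*)-\langle\nabla f(x^*),x-x^*\rangle,\qquad\tilde h(x)=h(x)-h(x^*)+\langle\nabla F(x^*),x-x^*\rangle$$

are nonnegative and vanish at $x^*$. Moreover, $P(x)-P(x^*)=\tilde f(x)+\tilde h(x)+\langle e,x-x^*\rangle$.

In one epoch, put $\delta_t=x_t-x^*$ and $g_{i,t}=\nabla f_i(y_t)-\nabla f_i(x^*)$. Then $u_t=v_t+e+\xi_t$ with $\xi_t\in\partial\tilde h(x_{t+1})$. Fix $\Lambda'\in(\Lambda_b,2/(\eta L))$. We claim that

$$\mathbb EJ(u,v)\le\Lambda'\mathcal N-c\,\mathbb E\|u\|^2+C\|e\|^2.\tag{4.2}$$

In the composite model, put $\alpha=\Lambda_b/\Lambda'$, write $J(u,v)=\alpha^{-1}J(\alpha u,v)-(1-\alpha)\|u\|^2$, and apply Lemma 4.1. In the smooth model, $u_t=v_t+e$, so $J(u,v)\le J(v,v)+C\|e\|\|v\|$. Since $\mathbb E\|v\|^2\le C\mathcal N$, Lemma 4.1 and Young's inequality give (4.2).

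Convexity gives $\langle\bar g_t,\hat\delta_t\rangle\ge\tilde f(y_t)$ and $\langle\xi_t,\delta_{t+1}\rangle\ge\tilde h(x_{t+1})$. Inequality (4.1) still holds. Substituting into (3.1), we obtain

$$\mathbb E\|\delta_m\|^2+c\,\mathbb E\Big[\|u\|^2+\sum_t\big(\tilde f(y_t)+\tilde h(x_{t+1})\big)\Big]\le\|\delta_0\|^2+C\|e\|^2+C\|e\|\,\mathbb E\sum_t\|\delta_{t+1}\|.$$

Since $\|\nabla\tilde f\|^2\le2L\tilde f$, we have $\tilde f(x_{t+1})\le2\tilde f(y_t)+C\|u\|^2$. Also $\|\delta_{t+1}\|\le\|\delta_0\|+C\|u\|$. Young's inequality now yields

$$\mathbb E\|\delta_m\|^2+c\,\mathbb E\sum_t\big(P(x_{t+1})-P(x^*)\big)_+\le\big(\|\delta_0\|+C\|e\|\big)^2.$$

Define $\Phi_s\ge0$ by $\Phi_s^2=\mathbb E\|x^{sm}-x^*\|^2+c\sum_{k=1}^{sm}\mathbb E(P(x^k)-P(x^*))_+$. The last inequality gives $\Phi_{s+1}\le\Phi_s+C\|e\|$, so $\Phi_S\le R+CS\|e\|$. Averaging over the sample and using $\mathbb E\|e\|^2\le G^2/n$, we find

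$$\mathbb EP(\hat x)-\mathcal R(x^*)\le C(1/S+S/n).$$

Finally, if replacing one training example changes the expected loss on any test example by at most $\varepsilon$, then $|\mathbb E[F(\hat x)-f(\hat x)]|\le\varepsilon$ [10, Theorem 2.2]. Lemma 4.2 gives this with $\varepsilon=CS/n$. □

## 5. Overfitting above the critical step size

Now let $b\in\mathbb N\cup\{\infty\}$ and $\eta>\eta_b^*$. Fix $\lambda>1/L$ and a test with

$$\eta J(u,v)>2\lambda N.\tag{5.1}$$

For $b=\infty$, take the test described after (3.2). We first convert the test into an epoch that amplifies a perturbation. We then direct this perturbation toward a region that only unseen examples penalize.

### 5.1. An amplifying epoch

For finite $b$, each example will carry a sign $\sigma=\pm1$. Let $\tau_t$ be the mean sign of batch $t$, and let $\bar\tau$ be the mean sign of the sample. Under the *ideal law*, the $\tau_t$ are independent means of $b$ independent fair signs. For $b=\infty$, all signs and their means are defined to be $0$.

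Given complex numbers $\zeta_t^\pm$ and $\xi_t$, write $\zeta_t[\tau]=\frac{1+\tau}2\zeta_t^++\frac{1-\tau}2\zeta_t^-$. An epoch with loss gradients $\zeta_t[\sigma]$ and regularizer subgradients $\xi_t$ reads

$$w_0=1,\qquad w_{t+1}=w_t-\eta\big(\zeta_t[\tau_t]-\zeta_0[\tau_t]+\zeta_0[\bar\tau]+\xi_t\big),\qquad\hat w_t=\theta_tw_t+a_t.\tag{5.2}$$

Let $w_t^\circ$ denote the solution for $\bar\tau=0$.

**Lemma 5.1.** *There are constants $\gamma>0$ and $\kappa\in(0,1)$, functions $\zeta_t^\pm$ of $(\tau_j)_{r\le j<t}$, and functions $\xi_t$ of $(\tau_j)_{r\le j\le t}$, with the following properties whenever $|\bar\tau|\le\gamma$.*

*(a) We have $|\zeta_t^\pm|,|\xi_t|\le1$ and $|w_t-1|\le1/2$. Also $\zeta_t^\pm=\zeta_0^\pm$ for $t<r$.*

*(b) We have $\langle\zeta_t[\sigma],\hat w_t-\lambda\zeta_t[\sigma]\rangle\ge\gamma$ for each sign $\sigma$. In the composite model $\langle\xi_t,w_{t+1}\rangle\ge\gamma$, and in the smooth model $\xi_t=0$.*

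*(c) We have $|w_m/w_m^\circ-1|\le2\eta m|\bar\tau|$. Under the ideal law, $\mathbb E|w_m^\circ|^{-2}\le\kappa$.*

*Proof.* Realize the test by real random variables, with $\omega_\circ=1$ and, for finite $b$, $\omega_t=\sqrt b\,\tau_t$. Put $g_t^\pm=g_t\pm q_t$. For a small $\epsilon>0$, define

$$\begin{aligned}\zeta_t^\pm&=\epsilon^2\big(\lambda(g_t^\pm)^2+\eta\theta_tg_t^\pm U_t+\epsilon\big)+\mathrm i\,\epsilon g_t^\pm,\\ \xi_t&=\epsilon^2\big(\eta(u_t-v_t)U_{t+1}+\epsilon\big)+\mathrm i\,\epsilon(u_t-v_t).\end{aligned}$$

In the smooth model, take $\xi_t=0$ instead.

Suppose first that $\bar\tau=0$. The estimator $\zeta_t[\tau_t]-\zeta_0[\tau_t]+\zeta_0[0]$ has imaginary part $\epsilon v_t$ and conditional mean $\zeta_t[0]$. Hence $\operatorname{Re}w_t=1+O(\epsilon^2)$ and $\operatorname{Im}w_t=-\eta\epsilon U_t$. Substitution shows that the inner products in (b) equal $\epsilon^3+O(\epsilon^4)$. Consequently,

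$$\langle\zeta_t[0],\hat w_t\rangle=\lambda\epsilon^2(g_t^2+q_t^2)+O(\epsilon^3).$$

Taking expectations in (3.1) gives

$$\mathbb E|w_m^\circ|^2=1+\eta\epsilon^2(\eta J-2\lambda N)+O(\epsilon^3).$$

Since $|w_m^\circ|^2=1+O(\epsilon^2)$ for every outcome,

$$\mathbb E|w_m^\circ|^{-2}=1-\eta\epsilon^2(\eta J-2\lambda N)+O(\epsilon^3).$$

By (5.1), we can fix $\epsilon$ so that this is less than one, the bounds in (a) are strict, and the inner products are positive. There are finitely many outcomes, and $|w_t-w_t^\circ|\le\eta m|\bar\tau|$. All the assertions therefore hold for a small enough $\gamma$. □

### 5.2. The prescribed trajectories

Let $n$ be large, and put

$$K=\left\lceil\frac{5\log n}{\log(1/\kappa)}\right\rceil,\quad T=Km,\quad\mu=\frac1{8\eta T},\quad\iota^2=c_1\mu^3,\quad\rho^2=c_2\mu^4.$$

The small constants $c_1,c_2$ are chosen in Lemma 5.3. Put $\chi=1$ in the composite model and $\chi=0$ in the smooth model.

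The example $z$ is uniform on $\{1,\dots,2n\}$. Its sign is $\sigma(z)=(-1)^z$, or $0$ if $b=\infty$. A sample has a histogram $A\in\mathbb Z_{\ge0}^{2n}$, which we call *balanced* if $|\bar\tau|\le n^{-1/3}$.

There are at most $8^n$ histograms. Random sign vectors and Hoeffding's inequality give unit vectors $\mathbf v_A\in\mathbb R^D$ with

$$|\langle\mathbf v_A,\mathbf v_{A'}\rangle|\le\vartheta\quad(A\ne A'),\qquad\vartheta=\min\Big\{\frac1{72},\frac\gamma{6+4\lambda}\Big\},\qquad D=\Big\lceil\frac{9n}{\vartheta^2}\Big\rceil.$$

Call a step $k=sm+t$ *active* if $k<T$, and *recorded* if also $t\ge r$. A *history* lists a batch mean sign $\tau^k$ for each recorded step.

We work with points $x=(p,w)\in E\times\mathbb C^D$. The space $E$ has an orthonormal basis consisting of a clock vector $\mathbf c$, a tape vector $\mathbf t_k$ for each recorded step, and counters $\mathbf e_1,\dots,\mathbf e_{2n}$. These three groups will separate different steps, histories and samples, respectively. Set $\mathbf t_k=0$ for unrecorded steps. The total dimension is $O(n)$.

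With $R_0=R/2$, define

$$Q(p)=\frac\mu2\|p-R_0\mathbf c\|^2,\quad p_A=R_0\mathbf c+\sum_z\frac{A_z\mathbf e_z}{(1+\chi)n},\quad p^*=R_0\mathbf c+\sum_z\frac{\mathbf e_z}{2(1+\chi)n}.$$

For each balanced $A$ and each history, we generate an infinite trajectory from $0$. We use the updates of Algorithm 1 with the following prescribed derivatives, in which $p$ is the $E$-component of the point concerned:

$$\begin{aligned}&\big(\nabla Q(p)+\sigma(z)\iota\mathbf t_k-\mu\mathbf e_z,\ \zeta^k[\sigma(z)]\mathbf v_A\big)&&\text{for the loss of }z\text{ at }y^k,\\ &\chi\big(\nabla Q(p),\ \xi^k\mathbf v_A\big)&&\text{for the regularizer at }x^{k+1}.\end{aligned}\tag{5.3}$$

The $w$-component stays in $\mathbb C\mathbf v_A$. Write it as $W_s\mathbf v_A$ at the start of epoch $s$. The scalars $\zeta^k,\xi^k$ are chosen as follows.

- In epoch $0$, they vanish.
- In epoch $1$, take $\zeta^k[\sigma]=-n^{-2}$ and $\xi^k=0$. This gives $W_2=\eta m/n^2$. Set $W_2^\circ=W_2$.
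- If $2\le s<K$ and $|W_s^\circ|<\rho$, the epoch is *amplifying*. Take $\zeta^k=W_s\zeta_t$ and $\xi^k=W_s\xi_t$ from Lemma 5.1. This gives $W_{s+1}=W_sw_m$. Set $W_{s+1}^\circ=W_s^\circ w_m^\circ$.
- In all other epochs, the scalars vanish and $W_s,W_s^\circ$ do not change.

The reference value $W_s^\circ$ depends only on the history. By Lemma 5.1(c) and $Kn^{-1/3}\to0$,

$$\tfrac12|W_s^\circ|\le|W_s|\le2|W_s^\circ|\qquad(s\ge2).\tag{5.4}$$

Hence all $w$-components of iterates, query points and prescribed derivatives have norm at most $3\rho$.

**Lemma 5.2.** *The clock and counter coordinates of $x^k$ form the vector $(1-\psi_k)p_A$. The sequence $\psi_k$ is the same for all trajectories and decreases from $1$ to $0$. For $k\le T$,*

$$\psi_k\ge\tfrac34,\qquad\psi_k-\psi_{k+1}\ge c\mu.$$

*The $\mathbf t_l$-coordinate of $x^k$ is zero for $k\le l$ and equals $-\eta\iota\tau^l\beta_{l,k}$ for $k>l$. The factors $\beta_{l,k}\in(0,1]$ are the same for all trajectories, are at least $3/4$ for $k\le T$, and tend to $0$.*

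*Proof.* Apart from the term $\iota\tau^k\mathbf t_k$ in the estimator, each coordinate $\psi$ of $p-p_A$ obeys, within an epoch,

$$\psi_{t+1}=\psi_t-\eta\mu\big(\theta_t\psi_t+a_t\psi_0+\chi\psi_{t+1}\big).$$

Suppose that $\psi_0>0$. Since $\eta\mu m\le1/8$, induction shows that $\psi_t\in[\psi_0/2,\psi_0]$, with decrements in $[\eta\mu\psi_0/2,\,2\eta\mu\psi_0]$. Together with $2\eta\mu T=1/4$, this proves the first part.

A tape coordinate starts with $\beta_{l,l+1}=1/(1+\chi\eta\mu)$. It then follows the same recursion, with snapshot value $0$ for the rest of that epoch. It stays positive, loses at most $2\eta\mu$ per step, and decays geometrically over later epochs. □

### 5.3. The loss and the regularizer

Put $x^*=(p^*,0)$ and $x^\dagger=(p^*-R_0\mathbf c/32,0)$.

**Lemma 5.3.** *For suitable $c_1,c_2>0$ and all large $n$, the following functions exist.*

*(a) For each sign $\sigma$, a convex function $\varphi_\sigma$ with a $1/\lambda$-Lipschitz gradient such that, on every trajectory,*

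$$\nabla\varphi_\sigma(y^k)=\big(\nabla Q(p)+\sigma\iota\mathbf t_k,\ \zeta^k[\sigma]\mathbf v_A\big).$$

*(b) In the composite model, a convex function $h$ with the subgradients in (5.3).*

*Each of these functions has the subgradient $(\nabla Q(p),0)$ at $x^*$ and $x^\dagger$. Their Lipschitz constants tend to zero as $n\to\infty$.*

*Proof.* We apply Lemma 2.1 to each function separately, with $\lambda$ replaced by $0$ for $h$. For $\varphi_\sigma$, omit the steps with $0<t<r$, which repeat the data at $t=0$. Regard $x^*$ and $x^\dagger$ as inactive data.

Every datum has a point $(p,w)$ and a derivative $(\nabla Q(p)+o,g)$, where $o$ is $\sigma\iota\mathbf t_k$ or $0$. By Lemma 5.2, these derivatives tend to zero uniformly as $n\to\infty$. Assign the datum the value $Q(p)+\langle o,p\rangle+\frac\lambda2\|g\|^2$. Expansion gives

$$\Delta(\alpha,\beta)=\frac\mu2\|p_\alpha-p_\beta\|^2+\langle o_\alpha-o_\beta,p_\alpha\rangle-\frac\lambda2\|\mu(p_\alpha-p_\beta)+o_\alpha-o_\beta\|^2+\Gamma,$$

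where

$$\Gamma=\langle g_\beta,w_\beta-\lambda g_\beta\rangle-\langle g_\beta,w_\alpha-\lambda g_\alpha\rangle,\qquad|\Gamma|\le C\rho^2.$$

Each tape coordinate is $O(\iota)$, and $\lambda\mu\le1/4$ for large $n$. Therefore,

$$\Delta(\alpha,\beta)\ge\frac\mu4\|p_\alpha-p_\beta\|^2-C\iota^2\mathbf 1_{\{o_\alpha\ne o_\beta\}}+\Gamma.\tag{5.5}$$

We check four cases. The constants $c,C$ in them do not depend on $c_1,c_2$.

*Case 1: both data are inactive.* Then $o_\alpha=o_\beta=0$ and $\Gamma=0$, so $\Delta\ge0$.

*Case 2: the steps differ and at least one is active.* The clock coordinates differ by at least $c\mu$. For the points $x^{k+1}$, $x^*$ and $x^\dagger$, this follows from Lemma 5.2. For query points, the clock component of $y_t-y_{t-1}$ is at least $\theta_r$ times that of $x_t-x_{t-1}$ when $t\ge r$, because the schedule is nondecreasing. The clock also gains at least a full step from $y_{m-1}$ to the next snapshot.

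Thus $\Delta\ge c\mu^3-C\iota^2-C\rho^2$. We fix $c_1$ so that $C\iota^2\le c\mu^3/2$. Then $\Delta\ge0$ for large $n$.

*Case 3: the active step is the same, but the histories so far differ.* Here the history so far consists of the $\tau^l$ with $l<k$ for $\varphi_\sigma$, and with $l\le k$ for $h$. This case occurs only for finite $b$. Some $\tau^l$ differs by at least $2/b$, so Lemma 5.2 shows that a tape coordinate differs by at least $c\iota$. Passing to a query point loses at most the factor $\theta_r$.

Since $o_\alpha=o_\beta$, we obtain $\Delta\ge c\mu\iota^2-C\rho^2$. We fix $c_2$ so that this is nonnegative.

*Case 4: the active step and the history so far are the same.* Again $o_\alpha=o_\beta$. If the histograms agree, the data coincide. Suppose that they differ.

In epoch $1$, the counters give $\|p_\alpha-p_\beta\|\ge c\mu/n$, while $|\Gamma|\le Cn^{-4}$. Hence $\Delta\ge0$ for large $n$.

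In an amplifying epoch, the two trajectories share $W_s^\circ$, so (5.4) gives $|W_{s,\alpha}|\le4|W_{s,\beta}|$. Lemma 5.1 and near orthogonality yield

$$\Gamma\ge\gamma|W_{s,\beta}|^2-\vartheta\big(\tfrac32+\lambda\big)|W_{s,\alpha}||W_{s,\beta}|\ge0.$$

In all remaining epochs, $\Gamma=0$. Thus $\Delta\ge0$ in every case, and Lemma 2.1 applies. □

**Theorem 5.1.** *In either model, fix $L,G,R>0$, the epoch length $m$, the schedule, $b\in\mathbb N\cup\{\infty\}$ and $\eta>\eta_b^*$. Run Algorithm 1 with batch size $b$, or with an arbitrary batch size if $b=\infty$. For all large $n$, there is a problem in dimension at most $Cn$ that satisfies Assumptions 2.1 and 2.2 and has the following properties with probability $1-o(1)$.*

*(a) The iterates converge to a minimizer of the empirical objective $P$.*

*(b) Every $x$ in the closed convex hull of $\{x^k:k\ge0\}$ satisfies*

$$\mathcal R(x)-\mathcal R(x^*)\ge\frac{c}{\log^4n}.$$

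*Proof.* Let $C_z$ be the convex hull of $0$ and all points $W\mathbf v_A$ with $|W|\le3\rho$, $A$ balanced and $A_z>0$. With $c_0=\min\{L-1/\lambda,G/2\}$, define

$$\ell(x;z)=\varphi_{\sigma(z)}(x)-\mu\langle\mathbf e_z,p\rangle+c_0\Big(\sqrt{1+\operatorname{dist}(w,C_z)^2}-1\Big).\tag{5.6}$$

Take $h$ from Lemma 5.3 in the composite model, and $h=0$ otherwise.

The last term of (5.6), which we call the penalty, is the infimal convolution of $c_0(\sqrt{1+\|\cdot\|^2}-1)$ with the indicator of $C_z$. It is therefore convex, $c_0$-Lipschitz and $c_0$-smooth. Hence Assumption 2.1 holds for large $n$.

Let $\mathcal R_0$ be the population risk without the penalty. At $x^*$ and $x^\dagger$, it has the subgradient $((1+\chi)\mu(p-p^*),0)$. The penalty vanishes at $x^*$, so $x^*$ minimizes both $\mathcal R_0$ and $\mathcal R$. Since $\|x^*\|\le R/2+(2n)^{-1/2}$, Assumption 2.2 holds for large $n$.

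*The run.* By Chebyshev's inequality, the histogram $A$ is balanced with probability at least $1-n^{-1/3}$. Along its prescribed trajectories, $w\in C_z$ for every training example $z$, so the penalties have zero gradient. The true derivatives are thus those in (5.3). By induction, Algorithm 1 follows the trajectory of $A$ and of the realized history.

By Lemma 5.2, both $x^k$ and $y^k$ tend to $(p_A,W_K\mathbf v_A)$. For $k\ge T$,

$$(x^k-x^{k+1})/\eta\in\nabla f(y^k)+\partial h(x^{k+1}).$$

Passing to the limit proves (a).

*The amplification.* For finite $b$, the first $T$ batches are disjoint with probability at least $1-(Tb)^2/n$. Given this event, the history has the ideal law. For $b=\infty$, there is only one history.

If $|W_K^\circ|<\rho$, then all the epochs $2,\dots,K-1$ were amplifying. Apply Markov's inequality to the product of their independent factors $|w_m^\circ|^{-2}$. Under the ideal law, this gives

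$$\Pr\big(|W_K^\circ|<\rho\big)\le\rho^2|W_2|^{-2}\kappa^{K-2}\le C/n.$$

By (5.4), $|W_K|\ge\rho/2$ with probability $1-o(1)$.

*The risk.* On this event, let $x$ be a convex combination of iterates, and let $\alpha$ be its total weight on the steps $k<T$.

If $\alpha\ge1/12$, the clock coordinate of $x$ is at most $R_0(1-3\alpha/4)\le15R_0/16$. The subgradient inequality at $x^\dagger$ gives

$$\mathcal R(x)\ge\mathcal R_0(x)\ge\mathcal R(x^*)+\mu(R_0/32)^2.$$

If $\alpha<1/12$, the $w$-component of $x$ is $W\mathbf v_A$ with

$$|W|\ge\frac{11}{12}\cdot\frac\rho2-\frac{3\rho}{12}=\frac{5\rho}{24}.$$

Suppose that $A_z=0$. Every point of $C_z$ has inner product at most $3\rho\vartheta\le\rho/24$ with the unit vector $W\mathbf v_A/|W|$. Hence $\operatorname{dist}(W\mathbf v_A,C_z)\ge\rho/6$. At least half of the $2n$ examples have $A_z=0$, and $\mathcal R_0(x)\ge\mathcal R(x^*)$. Therefore $\mathcal R(x)-\mathcal R(x^*)\ge c\rho^2$.

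Since $\mu\ge c/\log n$ and $\rho^2=c_2\mu^4$, both cases give (b). Continuity extends the bound to the closed convex hull. □

Because $\eta_b^*\to\eta_\infty^*$, the two theorems also identify $\eta_\infty^*$ as the threshold whenever the batch size tends to infinity with $n$. This includes the choice $b=\lceil\sqrt n\rceil$ of [8]. For the values $m=50$ and $\theta=0.1$ used there, the composite threshold is about $0.0024/L$. Without momentum, it is $2/L$.

## 6. Conclusions

For fixed parameters and smooth convex losses, MNMPSVRG passes at a single computable step size from excess risk $O(n^{-1/2})$ to worst-case excess risk $\Omega(1/\log^4n)$. The failure is statistical, since the hard instances are optimized exactly in the limit. With constant negative momentum and a general convex regularizer, the step size (1.2) can be enlarged only by a factor depending on $\theta$, whatever the batch size.

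Several questions remain. We have not treated $\eta=\eta_b^*$ or epoch lengths that grow with $n$, and we do not claim that the exponent $4$ is optimal. The regularizer in the composite lower bound is built for the purpose, so the threshold for a specific penalty such as the $\ell_1$ norm may be larger.
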